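\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cV}{\mathcal{V}}

\title{An extension of Padberg's rank bound to capacitated $b$-matching polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arulselvan and Karch~\cite{AK} proved Padberg's conjecture that the matching polytope has geometric rank at most one. We prove this bound for all capacitated $b$-matching and $b$-edge cover polytopes, and in a stronger form: every formulation contains, for each facet, that facet or an adjacent one. We also determine the rank of every facet of the matching polytope. Finally, we show that the bound fails for perfect $b$-matchings, and for packing problems with three ones per column.
\end{abstract}

\section{Preliminaries}

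The geometric rank is due to Padberg~\cite{Pa}. We recall it in the form in which we use it. Let $P\subseteq\mathbb{R}^n$ be a polytope with integer vertices, and let $\Lambda$ be the set of integer points in its affine hull. On this affine hull, the inequality defining a facet is unique up to a positive factor. So every $z\in\Lambda\setminus P$ violates a well defined, nonempty set of facets, which we denote by $\cV(z)$. Two facets are \emph{adjacent}, or \emph{neighbours}, if they meet in a \emph{ridge}, i.e., in a face of dimension $\dim(P)-2$. Every ridge lies in exactly two facets.

\begin{defn}
A set of facets is a \emph{formulation} of $P$ if it meets $\cV(z)$ for all $z\in\Lambda\setminus P$. A facet has \emph{rank} $0$ if it belongs to an inclusionwise minimal formulation. The rank of any other facet is its distance, in the adjacency graph of the facets, from the facets of rank $0$. The \emph{geometric rank} $\rho(P)$ is the largest rank of a facet.
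\end{defn}

Our upper bounds are certified by single integer points.

\begin{defn}
A facet $F$ is \emph{indispensable} if $\cV(z)=\{F\}$ for some $z\in\Lambda\setminus P$. A point $z\in\Lambda\setminus P$ is a \emph{witness} for $F$ if every member of $\cV(z)$ is $F$ or a neighbour of $F$.
\end{defn}

In particular, $F$ has a witness whenever $F$ or one of its neighbours is indispensable.

\begin{lem}\label{lem:wit}
\begin{itemize}
\item[(a)] If $F$ has a witness, then every formulation contains $F$ or a neighbour of $F$, and so $F$ has rank at most $1$.
\item[(b)] A facet has rank $0$ if and only if it belongs to a set $\cV(z)$ that is inclusionwise minimal among all such sets.
\end{itemize}
\end{lem}
\begin{proof}
Part (a) is immediate. For (b), let $F\in\cV(z)$ with $\cV(z)$ minimal. Then $F$ and the facets outside $\cV(z)$ constitute a formulation, and every formulation contained in it includes $F$. Conversely, if $F$ belongs to a minimal formulation, then some $\cV(z)$ meets this formulation in $F$ alone. Every minimal $\cV(z')\subseteq\cV(z)$ then contains $F$.
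\end{proof}

\section{Properties of $b$-matchings}

Let $G=(V,E)$ be a graph without loops, possibly with parallel edges, and let $b\in\mathbb{Z}_+^V$ and $c\in\mathbb{Z}_+^E$. We write $E[U]$ and $\delta(U)$ for the sets of edges with two ends and with one end in $U\subseteq V$. The symbol $\chi$ denotes incidence vectors. For $x\in\mathbb{R}^E$ and $S\subseteq E$, let $x(S)=\sum_{e\in S}x_e$, and let $x|_S$ agree with $x$ on $S$ and vanish elsewhere. The \emph{degree vector} $d_x$ is given by $d_x(v)=x(\delta(v))$.

A \emph{$b$-matching} is an integer vector $x$ with $0\le x\le c$ and $d_x\le b$. The convex hull $P$ of these vectors is the \emph{capacitated $b$-matching polytope}. Large capacities give the uncapacitated polytope, and $b\equiv1$, $c\equiv1$ gives the matching polytope. We delete the edges on which all $b$-matchings vanish, and then all isolated nodes. So we may assume that $b,c\ge1$ and that $P$ is full dimensional.

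\begin{thm}[Edmonds and Johnson~\cite{EJ}; see {\cite[Chapter 32]{Sc}}]\label{thm:ej}
The polytope $P$ is described by
\begin{itemize}
\item[(i)] $0\le x_e\le c_e$ for $e\in E$,
\item[(ii)] $x(\delta(v))\le b_v$ for $v\in V$,
\item[(iii)] $x(E[U])+x(H)\le\frac12\bigl(b(U)+c(H)-1\bigr)$ for $U\subseteq V$ and $H\subseteq\delta(U)$ with $b(U)+c(H)$ odd.
\end{itemize}
\end{thm}

Put $r(S)=\max\{x(S):x\in P\}$ and $F_S=\{x\in P:x(S)=r(S)\}$. Each inequality $x_e\ge0$ defines a facet, and by Theorem~\ref{thm:ej} all other facets have the form $F_S$. A \emph{root} of $S$ is a $b$-matching $q$ that vanishes outside $S$ and has $q(S)=r(S)$. The roots are the restrictions to $S$ of the integer points of $F_S$. Hence, if $F_S$ is a facet, they affinely span a hyperplane of $\mathbb{R}^S$, that is,
\begin{equation}\label{eq:span}
\varphi\cdot q\text{ is the same for all roots $q$ of $S$}\quad\Longrightarrow\quad\varphi\text{ is constant on }S.
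\end{equation}

\begin{defn}
A set $S\subseteq E$ is a \emph{blossom} if $F_S$ is a facet that is not defined by an inequality of type (i) or (ii). For a blossom $S$ and $v\in V$ we put $\beta^S_v=\min\{b_v,\,c(S\cap\delta(v))\}$.
\end{defn}

Blossoms take the place of factor critical subgraphs. They were characterized by Cook and Pulleyblank~\cite{CP}. We need only the following necessary conditions, and include their short proof.

\begin{lem}\label{lem:blossom}
Let $S$ be a blossom and $\beta=\beta^S$.
\begin{itemize}
\item[(a)] The degree vectors of the roots of $S$ are exactly the vectors $\beta-\chi^v$ with $\beta_v>0$.
\item[(b)] Every edge of $S$ has an end $v$ with $\beta_v=b_v$.
\item[(c)] $S$ is not contained in any set $\delta(v)$.
\end{itemize}
\end{lem}
\begin{proof}
The facet is defined by an inequality (iii), so $S=E[U]\cup H$ and every root $q$ satisfies
\[\sum_{v\in U}\bigl(b_v-d_q(v)\bigr)+\sum_{e\in H}(c_e-q_e)=1.\]
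Thus one summand is $1$ and the others are $0$. Each summand is $1$ for some root, since otherwise an inequality (i) or (ii) would be tight on all of $F_S$. Let $\gamma_v=b_v$ for $v\in U$ and $\gamma_v=c(H\cap\delta(v))$ for $v\notin U$. We have shown that the degree vectors of the roots are the vectors $\gamma-\chi^v$ with $\gamma_v>0$. At least two nodes have $\gamma_v>0$, so each $v$ has degree $\gamma_v$ in some root. This gives $\gamma\le\beta$, and $\gamma\ge\beta$ holds by definition. Parts (a) and (b) follow. If $S\subseteq\delta(v)$, then all roots have the same positive degree at $v$, contrary to (a).
\end{proof}

A root with degree vector $\beta-\chi^v$ is said to \emph{miss} $v$. By (c), a set $S$ for which $F_S$ is a facet is a blossom exactly when it is contained in no $\delta(v)$.

The next lemma refines the classical augmenting walk argument.

\begin{lem}\label{lem:walk}
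Let $x,y$ be $b$-matchings with $x(E)>y(E)$. Then there is a $b$-matching $y'$, lying between $x$ and $y$ in every coordinate, such that $d_{y'}=d_y+\chi^i+\chi^j$ for some nodes $i,j$ (possibly equal), and one of the following holds.
\begin{itemize}
\item[(a)] $y'=y+\chi^g$ for an edge $g$.
\item[(b)] There are a node $p$ with $d_y(p)=b_p$ and edges $g,f\in\delta(p)$ such that $(y'-y)|_{\delta(p)}=\chi^g-\chi^f$.
\end{itemize}
\end{lem}
\begin{proof}
Call a walk $v_0e_1v_1\dots e_kv_k$ of odd length \emph{augmenting} if $d_y+\chi^{v_0}+\chi^{v_k}\le b$ and each of its edges $e$ occurs either only in odd positions and at most $x_e-y_e$ times, or only in even positions and at most $y_e-x_e$ times.

Such a walk exists. Take $|x_e-y_e|$ copies of each edge, red if $x_e>y_e$ and blue otherwise, and at each node pair red with blue edges as far as possible. This splits the copies into alternating trails. One of them has more red than blue edges, and it is augmenting.

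Take a shortest augmenting walk and put $y'=y+\sum_s(-1)^{s+1}\chi^{e_s}$. If $k=1$ we have (a), so let $k\ge3$. Two occurrences of the same node are an odd distance apart, for otherwise we could cut out the part between them.

We claim that some node $v_m$ with $0<m<k$ occurs only once. This is clear if no node is repeated. Otherwise let $t$ be the least index such that $v_t=v_s$ for some $s<t$. Then $t-s$ is odd and at least $3$. Suppose that $v_{s+1}$ occurs again as $v_l$. Then $l>t$ and $l-s$ is even. The walk
\[v_0,\dots,v_s=v_t,\ v_{t-1},\dots,v_{s+1}=v_l,\ v_{l+1},\dots,v_k\]
is shorter, has the same ends, and keeps the parity of the position of every edge it retains. This contradiction proves the claim.

Let $p=v_m$. If $d_y(p)<b_p$, then the one of the walks $v_0,\dots,v_m$ and $v_m,\dots,v_k$ that has odd length is augmenting, which is impossible. So (b) holds with $\{g,f\}=\{e_m,e_{m+1}\}$.
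\end{proof}

\section{$b$-matching polytope and Padberg's conjecture}

Padberg~\cite{Pa} conjectured that the matching polytope has geometric rank one, and Arulselvan and Karch~\cite{AK} proved that it is at most one (see also~\cite{Ar}). They fix one minimal formulation, and show by ear decompositions that every facet outside it is adjacent to a degree constraint. We know of no later extension of their result. Our main theorem is the following.

\begin{thm}\label{thm:main}
Every facet of a capacitated $b$-matching polytope $P$ has a witness. Hence every formulation of $P$ contains, for each facet, that facet or one of its neighbours. In particular, $\rho(P)\le1$.
\end{thm}

\noindent\textit{Note: The statement about all formulations goes beyond~\cite{AK} even for matchings. For $K_n$ with $n\ge4$, the nonnegativity and triangle inequalities are a formulation with no degree constraint. The theorem also holds for every nonempty capacitated $b$-edge cover polytope $\operatorname{conv}\{x\in\mathbb{Z}^E:0\le x\le c,\ d_x\ge b\}$, because $x\mapsto c-x$ preserves $\mathbb{Z}^E$ and maps it onto a capacitated $(d_c-b)$-matching polytope.}

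\medskip
The following lemma disposes of the easy facets.

\begin{lem}\label{lem:easy}
\begin{itemize}
\item[(a)] The facets $x_e\ge0$ and all facets $F_S$ with $|S|=1$ are indispensable.
\item[(b)] A facet $F_S$ is adjacent to the facet $x_e\ge0$ for every $e\notin S$.
\item[(c)] If $G$ is bipartite and $F_E$ is a facet, then it is indispensable.
\end{itemize}
\end{lem}
\begin{proof}
(a) The point $-\chi^e$ violates only $x_e\ge0$. Let $F_{\{e\}}$ be a facet. If $(r(\{e\})+1)\chi^e$ violates a facet $F_T$, then $e\in T$ and $r(T)=r(\{e\})$. So $F_{\{e\}}\subseteq F_T$, and the two facets coincide.

(b) Setting $x_e$ to zero maps $F_S$ into $F_S\cap\{x_e=0\}$ and lowers the dimension by at most one.

(c) The system (i), (ii) is totally unimodular and describes $P$. Deleting the inequalities that define $F_E$ leaves a strictly larger integral polyhedron. Its integer points outside $P$ violate only $F_E$.
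\end{proof}

For the remaining facet we borrow from~\cite{AK} the idea of extending a nice subgraph by an ear. Here the ear is the walk of Lemma~\ref{lem:walk}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:wit} and~\ref{lem:easy}, it suffices to find a witness for $F=F_E$ when this is a facet and $G$ is not bipartite. Then $E$ is a blossom. Replacing $b$ by $\beta^E$ changes neither $P$ nor its blossoms. So we may assume that $b\le d_c$ and that the degree vectors of the roots of $E$ are exactly the vectors $b-\chi^v$, $v\in V$. By Lemma~\ref{lem:easy}(a), we may also assume that
\begin{equation}\label{eq:ass}
\text{every neighbour of $F$ has the form $F_T$ with $|T|\ge2$.}
\end{equation}
For $v\in V$ let $\Phi_v=\{x\in F:d_x(v)=b_v\}$. This is a nonempty proper face of $F$.

Call a blossom $S$ \emph{nice} if some $b$-matching $y$ vanishes on $S$ and has $d_y=b-\beta^S$. In that case $q+y$ is a root of $E$ for every root $q$ of $S$, and both miss the same node. Conversely, if $x$ is a root of $E$, and $x|_S$ is a root of $S$ missing the same node, then $y=x-x|_S$ shows that $S$ is nice.

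\medskip
\noindent\textit{Claim 1. If $S$ is a blossom and $F_S$ is a neighbour of $F$, then $S$ is nice.}

Choose $u$ with $\beta^S_u=b_u$. Suppose that the degree constraint of $u$ is tight on the ridge $F\cap F_S$. Then it is a nonnegative combination of the two facets through this ridge, so $\chi^{\delta(u)}=\alpha\chi^E+\gamma\chi^S$ with $\alpha,\gamma\ge0$. An edge of $S\setminus\delta(u)$ gives $\alpha=\gamma=0$, which is absurd. Hence some root $x$ of $E$ lies in $F_S$ and misses $u$. Then $x|_S$ is a root of $S$ missing $u$, and the claim follows.

\medskip
\noindent\textbf{Case 1:} $E$ is the only nice blossom.

By \eqref{eq:ass} and Claim 1, all neighbours of $F$ are defined by degree constraints. Each face $\Phi_v$ lies in a neighbour of $F$. This neighbour is not defined by the degree constraint of a node $u\ne v$, because $\Phi_v$ contains a root missing $u$. So the degree constraint of every node $v$ defines a neighbour of $F$.

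Let $x$ be a root of $E$ missing $w$. Since $b\le d_c$, some $e\in\delta(w)$ has $x_e<c_e$. The point $z=x+\chi^e$ lies outside $P$ and satisfies (i). Suppose that it violates $F_S$ for a blossom $S$. Then $e\in S$, and $x|_S$ is a root of $S$ whose degree at $w$ is less than both $b_w$ and $c(S\cap\delta(w))$. So $x|_S$ misses $w$. Thus $S$ is nice and $S=E$. Therefore $z$ is a witness.

\medskip
\noindent\textbf{Case 2:} There is a nice blossom other than $E$.

Let $S$ be inclusionwise maximal among these. Let $\beta=\beta^S$, and let $y$ be as in the definition of a nice blossom. An \emph{extension} is a $b$-matching $y'$ that vanishes on $S$ and has $d_{y'}=d_y+\chi^i+\chi^j$ for some nodes $i,j$.

\medskip
\noindent\textit{Claim 2. Let $y'$ be an extension, and let $K$ be a facet containing $y$ and $y'$. If $K$ has the form $F_T$, or is defined by $x_e\ge0$ with $e\notin S$, then $K$ is $F$ or a neighbour of $F$.}

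From $d_{y'}\le b$ we get $\chi^i+\chi^j\le\beta$. So there is a root $q_0$ of $S$ missing $i$, and it is positive on some edge $f\in\delta(j)$. The vector $x'=q_0-\chi^f+y'$ is a $b$-matching with $x'(E)=r(E)$ and $x'(S)=r(S)-1$. Put
\[X=\{x'\}\cup\{q+y:q\text{ is a root of }S\}\subseteq F.\]
The points of $X$ arise from $y$ or $y'$ by increasing coordinates in $S$. Hence $X\subseteq K$.

Let $F_R$ be any neighbour of $F$ that contains $X$. Then $q(R)$ is the same for all roots $q$ of $S$, so by \eqref{eq:span} either $R\cap S=\emptyset$ or $R\supseteq S$. In the second case $R\neq E$ is a blossom, and it is nice by Claim 1. Maximality gives $R=S$, contrary to $x'(S)<r(S)$. Thus $R\cap S=\emptyset$.

Let $h\cdot x\le h_0$ define $K$, and note that $h\ge0$ on $S$. The polytope $F$ is described by $x(E)=r(E)$ and the inequalities of its neighbours, and every point of $X$ maximizes $h\cdot x$ over $F$. By linear programming duality and complementary slackness,
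\[(h,h_0)=\mu\,\bigl(\chi^E,r(E)\bigr)+\sum_R\gamma_R\,\bigl(\chi^R,r(R)\bigr),\qquad \mu\in\mathbb{R},\ \gamma_R\ge0,\]
where the sum is over the neighbours $F_R$ that contain $X$. All these sets $R$ avoid $S$, so any coordinate in $S$ shows that $\mu\ge0$. Hence $K$ is contained in each facet that has a positive multiplier, and therefore equals it. This proves the claim.

\medskip
\noindent\textit{Case 2a:} $y+\chi^g\notin P$ for all $g\notin S$. As $F\ne F_S$, some root $x$ of $E$ has $x(S)<r(S)$, and so $x(E\setminus S)>y(E)$. Lemma~\ref{lem:walk}, applied to $x|_{E\setminus S}$ and $y$, gives an extension $y'$. It must satisfy alternative (b), with some $p,g,f$. Put $z=(y+\chi^g)|_{\delta(p)}$. Then $z\ge0$ and $d_z(p)=b_p+1$. Moreover $z\le y+\chi^g$ and $z\le y'+\chi^f$. So every facet $F_T$ violated by $z$ contains both $y$ and $y'$. By Claim 2, $z$ is a witness.

\medskip
\noindent\textit{Case 2b:} $y'=y+\chi^g\in P$ for some $g\notin S$, and $z=y+\chi^e\notin P$ for some $e\in E$. Every facet $F_T$ violated by $z$ contains $y$, and hence also the extension $y'\ge y$. Again $z$ is a witness by Claim 2.

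\medskip
\noindent\textit{Case 2c:} $y+\chi^e\in P$ for all $e\in E$. Suppose first that $y_e=0$ for some $e\notin S$. If there is another edge $g\notin S$, then Claim 2 with $y'=y+\chi^g$ shows that $x_e\ge0$ is a neighbour of $F$. If there is none, the same is true because the points $q+y$ span an affine space of dimension $|S|-1=|E|-2$. Both contradict \eqref{eq:ass}. So $y$ is positive on $E\setminus S$.

Call a node $v$ \emph{outer} if $d_y(v)>0$, that is, if $\beta_v<b_v$. Both ends of an edge outside $S$ are outer. By Lemma~\ref{lem:blossom}(b), no edge of $S$ joins two outer nodes. In the present case $d_y(v)<b_v$ for all $v$, so every outer node $v$ has $\beta_v=c(S\cap\delta(v))>0$. Thus $S\cap\delta(v)\ne\emptyset$, and every root of $S$ not missing $v$ equals $c$ on this set. We obtain the following exchange rule.
\begin{quote}
$(*)$ Let $g=uv\notin S$ and let $q$ be a root of $S$ missing $u$. For every $f\in\delta(v)$, the vector $q+y+\chi^g-\chi^f$ is a root of $E$ missing the end of $f$ other than $v$.
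\end{quote}

Fix an outer node $w$. We show that $\Phi_w$ is a ridge. Let $\varphi\cdot x$ be constant on $\Phi_w$. Take any $g=wv\notin S$ and any $f\in S\cap\delta(v)$, so that $f\notin\delta(w)$. If a root $q$ of $S$ does not miss $w$, then $q+y\in\Phi_w$. If it misses $w$, then $q+y+\chi^g-\chi^f\in\Phi_w$ by $(*)$. Hence
\[\varphi\cdot q+(\varphi_g-\varphi_f)\bigl(\beta_w-d_q(w)\bigr)\]
is the same for all roots $q$ of $S$. By \eqref{eq:span}, the vector $\varphi-(\varphi_g-\varphi_f)\chi^{\delta(w)}$ is constant on $S$. So $\varphi$ equals $\varphi_f$ on $S\setminus\delta(w)$ and $\varphi_g$ on the nonempty set $S\cap\delta(w)$. Since $g$ was arbitrary, $\varphi$ is constant on $\delta(w)$.

Next let $g'=u'v'\notin S\cup\delta(w)$. Take $f'\in S\cap\delta(v')$ and a root $q$ of $S$ missing $u'$. Then $f'\notin\delta(w)$, and both $q+y$ and $q+y+\chi^{g'}-\chi^{f'}$ lie in $\Phi_w$. Thus $\varphi_{g'}=\varphi_{f'}$, and $\varphi$ is constant on $E\setminus\delta(w)$ as well. Therefore $\dim(\Phi_w)\ge|E|-2$, and $\Phi_w$ is a ridge.

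Finally, take $g=uw\notin S$ and a root $q$ of $S$ missing $u$, and put $z=(q+y+\chi^g)|_{\delta(w)}$. Then $z\ge0$ and $d_z(w)=b_w+1$. By $(*)$, we have $z-\chi^f\in P$ for all $f\in\delta(w)$. So if $z$ violates $F_T$, then $T\supseteq\delta(w)$ and $r(T)=b_w$. Such a facet contains the ridge $\Phi_w$, and hence it is $F$ or a neighbour of $F$. Thus $z$ is a witness.
\end{proof}

For matchings we can say exactly when the bound is attained. A node is \emph{simplicial} if any two nodes joined to it are joined to each other. For the matching polytope of a simple graph, the theorem of Pulleyblank and Edmonds (see~\cite[Chapter 25]{Sc}) says that $F_S$ is a facet in exactly two situations. Either $S$ is a maximal set of pairwise intersecting edges, and so a star $\delta(v)$ or a triangle, or $S=E[U]$ with $|U|\ge5$ and $G[U]$ factor critical and 2-connected.

\begin{thm}\label{thm:exact}
In the matching polytope of a simple graph, the facets of rank $1$ are those of the sets $E[U]$ with $|U|\ge5$ listed above and those of the triangles without a simplicial node. All other facets have rank $0$. The geometric rank is $0$ if every odd cycle is a triangle with a simplicial node, and it is $1$ otherwise.
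\end{thm}
\begin{proof}
We apply Lemma~\ref{lem:wit}(b). Every set $\cV(z)$ contains a set $\cV(-\chi^e)$, or a set $\cV(\chi^e+\chi^f)$ where $e$ and $f$ share a node. The latter consists of the facets $F_S$ with $r(S)=1$ and $e,f\in S$. So the choice $e=f$ is needed only for an isolated edge, whose facet is indispensable. For distinct edges $e=vu$ and $f=vw$, the set $\cV(\chi^e+\chi^f)$ consists of
\begin{itemize}
\item the star of $v$ alone, if $uw\notin E$;
\item the triangle $uvw$ alone, if $uw\in E$ and $v$ has degree $2$;
\item both of them, if $uw\in E$ and $v$ has degree at least $3$.
\end{itemize}
A set of the third kind is not minimal if $v$ is not simplicial. If $v$ is simplicial, then $u$ and $w$ also have degree at least $3$, so neither of the two facets occurs alone and the set is minimal. This identifies the facets of rank $0$. The others have rank $1$ by Theorem~\ref{thm:main}.

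The nodes of an odd cycle induce a factor critical 2-connected graph. Conversely, every such graph arises from an odd cycle by repeatedly attaching paths of odd length at two distinct nodes~\cite{LP}. If it has at least five nodes and the initial cycle is a triangle, then the first path and two edges of the triangle form an odd cycle of length at least $5$. So there is a facet with $|U|\ge5$ exactly when there is such a cycle, and the last statement follows.
\end{proof}

\section{Polytopes of rank at least two}

Theorem~\ref{thm:main} concerns inequalities $Ax\le b$ in which $A$ has two ones per column. We show that neither equations nor a third one can be allowed.

The \emph{perfect $b$-matching polytope} is the convex hull of the integer vectors $x\ge0$ with $d_x=b$. It is a face of the uncapacitated $b$-matching polytope. By a theorem of Edmonds (see~\cite[Chapter 31]{Sc}), it is described by $x\ge0$, $d_x=b$ and the \emph{odd cut} inequalities $x(\delta(X))\ge1$ for $X\subseteq V$ with $b(X)$ odd. We use two remarks. First, $z(\delta(X))$ is odd for all such $X$ and all integer $z$ with $d_z=b$. Second, we may omit the odd cuts of which one side $X$ induces a bipartite graph. Indeed, if $X_1,X_2$ are its colour classes, then $x\ge0$ and $d_x=b$ imply $x(\delta(X))\ge|b(X_1)-b(X_2)|\ge1$.

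\begin{thm}\label{thm:perfect}
There is a perfect $b$-matching polytope $P$ with $\rho(P)\ge2$.
\end{thm}
\begin{proof}
Let $U=\{h,u_1,\dots,u_{15},v_1,\dots,v_{15}\}$ carry the \emph{spokes} $hv_k$, the \emph{rungs} $u_kv_k$ and the \emph{rim edges} $u_ku_{k+1}$. Take a second copy $U'$, whose nodes are primed. Join the two sides by a set $C$ of $19$ \emph{cross edges}. These are the seven edges $v_kv'_k$ with $k$ even, the six edges
\[v_3v'_{15},\quad v_5v'_{15},\quad v_7u'_{15},\quad v_9u'_1,\quad v_{11}v'_1,\quad v_{13}v'_1,\]
and the six edges obtained from them by exchanging the sides. Each node $v_k$ or $v'_k$ with $2\le k\le14$ lies on exactly one cross edge, and each cross edge has such an end. Exchanging the sides and the reflection $k\mapsto16-k$ are automorphisms of the graph. Put $b_h=b_{h'}=1$, and $b_v=20$ for all other nodes.

The graph is connected and not bipartite, with $62$ nodes and $107$ edges. So $d_x=b$ defines an affine space of dimension $45$. For a vector $x$, let $g_k$ be its value on $hv_k$, let $p_k$ be its value on $u_ku_{k+1}$, and let $s_k$ be its total on the cross edges at $v_k$. Let $p_0$ and $p_{15}$ be its values on the cross edges at $u_1$ and $u_{15}$. The degree equations on $U$ say that
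\begin{equation}\label{eq:side}
\sum_{k=1}^{15} g_k=1,\qquad p_{k-1}+p_k=g_k+s_k\quad(1\le k\le15),
\end{equation}
and that the $k$th rung has value $20-g_k-s_k$. The same holds on $U'$. We will show that $F=\{x\in P:x(C)=1\}$ is a facet of rank at least $2$.

\medskip
\noindent\textbf{Step 1:} Solutions of the homogeneous equations.

Let $2\le k\le14$. Choose $a_{k-1}=a_k=0$ and the remaining numbers among $a_1,\dots,a_{14}$ in $\{1,2,3,4\}$ such that
\[a_1+a_8+a_9=a_{10}+a_{11}+a_{12}+a_{13},\qquad a_{14}+a_7+a_6=a_5+a_4+a_3+a_2.\]
To do so, set each nonzero term equal to the number of nonzero terms on the other side of its equation. Define a vector $t^k$ as follows. It is $0$ on all spokes and $a_l$ on $u_lu_{l+1}$ and $u'_lu'_{l+1}$. For $2\le l\le14$, it is $a_{l-1}+a_l$ on the cross edges at $v_l$ and $v'_l$. Then $p_{l-1}+p_l=s_l$ for all $l$, the cases $l=1$ and $l=15$ being the two displayed equations. On the $l$th rung of either side, let $t^k$ be $-s_l\ge-16$. The degree vector of $t^k$ is then zero.

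The set $Z_k=\{h,u_k,v_k,h',u'_k,v'_k\}$ induces a forest. The rungs and the edges on which $t^k$ is positive connect all nodes outside $Z_k$. To see this, assume $k\le8$ by reflection. On each side, the rim connects the rungs $1,\dots,k-1$, and it connects the rungs $k+1,\dots,15$. These four pieces are linked by $v_{14}v'_{14}$, $v_{13}v'_1$ and $v'_{13}v_1$.

\medskip
\noindent\textbf{Step 2:} The face $F$ and its neighbours.

Write $v_0=u_1$ and $v_{16}=u_{15}$. An integer point of $F$ uses one cross edge, which meets $U$ in some $v_k$ with $0\le k\le16$. Adding the equations \eqref{eq:side} shows that it uses one rim edge of $U$ if $1\le k\le15$, and none otherwise. It follows that it uses one spoke $hv_l$ with $|l-k|=1$, and that the rim edge, if there is one, is $u_ku_l$. Call this the \emph{pattern} $(k,l)$. Every choice of a cross edge and of patterns at its two ends gives a point of $F$, and all rungs then have value at least $19$.

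For $2\le k\le14$, let $w_k$ be the vector that changes the pattern $(k,k+1)$ into $(k,k-1)$. Apart from rungs, it raises $g_{k-1}$ and $p_{k-1}$ by one and lowers $g_{k+1}$ and $p_k$ by one. These $13$ vectors and their copies on $U'$ are linearly independent and vanish on $C$. So the $19$ faces $F^e=\{x\in F:x_e=1\}$, $e\in C$, are segments or parallelograms with independent directions, and $F$ is their join. In particular, $\dim(F)=18+26=44$. Adding $t^2$ to a vertex of $F$ gives a point of $P\setminus F$. Hence $\dim(P)=45$, the face $F$ is a facet, and $\Lambda$ consists of all integer solutions of $d_z=b$.

Let $K$ be $F$ or a neighbour of $F$. A facet of a join arises by replacing one factor by one of its facets. So the vertices of $F$ outside $K$ form a proper subset of the vertices of a single $F^e$. It follows that no inequality $x_f\ge0$ defines $K$:
\begin{itemize}
\item a cross edge $f$ is positive on all of $F^f$, and a rung on all of $F$;
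\item the rim edge $u_lu_{l+1}$ is used in the patterns $(l,l+1)$ and $(l+1,l)$, which belong to different cross edges;
\item the spoke $hv_l$ is used in the patterns $(l-1,l)$ and $(l+1,l)$, which also belong to different cross edges.
\end{itemize}
Thus $K$ is defined by an odd cut. This cut contains no rung, since $K$ contains a vertex of $F$.

\medskip
\noindent\textbf{Step 3:} If $e$ is not a rung, then $x_e\ge0$ defines an indispensable facet.

We first find $z^0\in\Lambda$ that is $-1$ on $e$, nonnegative elsewhere, and at least $19$ on the rungs. By symmetry, there are three possibilities.
\begin{itemize}
\item $e=u_ku_{k+1}$ with $2\le k\le14$. Add $w_k$ to a point of $F$ with pattern $(k+2,k+1)$.
\item $e=hv_{k+1}$ with $2\le k\le14$. Add $w_k$ to a point of $F$ with pattern $(k+1,k)$.
\item $e\in C$. Put $-1$ on $e$ and $0$ on the other cross edges. If $e$ meets $U$ in $v_k$ with $1\le k\le15$, put $g_k=1$. If it meets $U$ in $u_1$, put $p_1=g_2=1$, and if in $u_{15}$, put $p_{14}=g_{14}=1$. All other spokes and rim edges of $U$ get $0$. Do the same on $U'$. Then \eqref{eq:side} holds on both sides.
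\end{itemize}
There is an $m$ with $2\le m\le14$ and $t^m_e=0$. Put $z=z^0+t^m$. Then $z_e=-1$, all other entries are nonnegative, and by Step 1 the edges with positive entries connect all nodes outside $Z_m$. If an odd cut contains one of these edges, then its value at $z$ is nonnegative and odd, so its inequality holds. Every other odd cut has one side within the forest $Z_m$, and was omitted from the description of $P$. So $x_e\ge0$ is the only inequality of this description that $z$ violates, as required.

\medskip
Now let $K$ be $F$ or a neighbour of $F$, and let $z\in\Lambda$ violate $K$. By Step 2 and parity, $z$ is negative on an edge that is not a rung. By Step 3, the set $\cV(z)$ contains an indispensable facet different from $K$, so it is not minimal. By Lemma~\ref{lem:wit}(b), $K$ does not have rank $0$. Hence $F$ has rank at least $2$.
\end{proof}

The stable sets of a cubic graph are the nonnegative integer solutions of a system $Ax\le\mathbf{1}$ with three ones per column. The facet in the next proof belongs to the class found by Trotter~\cite{Tr}.

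\begin{thm}
Let $W$ be the cubic graph on $\mathbb{Z}_8$ in which two nodes are joined if their cyclic distance is $3$ or $4$. The stable set polytope of $W$ has geometric rank at least $2$.
\end{thm}
\begin{proof}
The facets $x_i\ge0$ are indispensable, as before. Let $ij$ be an edge, and let $a\cdot x\le a_0$ be a facet violated by $\chi^i+\chi^j$, so that $a\ge0$. Suppose that a stable set $I$ with $a(I)=a_0$ avoids $i$ and $j$. Let $N(i)$ be the set of nodes joined to $i$. Exchanging $I\cap N(i)$ for $i$ gives $a_i\le a(I\cap N(i))$, and likewise for $j$. Since $W$ has no triangle, $N(i)$ and $N(j)$ are disjoint. So $a_i+a_j\le a_0$, a contradiction. Hence the facet is $x_i+x_j\le1$, and it is indispensable. The nonnegativity and edge inequalities are therefore the only minimal formulation.

The largest stable sets are the eight sets $\{i,i+1,i+2\}$. Their incidence vectors are linearly independent, because $1+\zeta+\zeta^2\ne0$ for every eighth root of unity $\zeta$. So $\sum_ix_i\le3$ defines a facet that is a simplex, and each of its neighbours contains seven of its eight vertices. A nonnegativity facet contains only five of them, and an edge facet only six.
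\end{proof}

We have not decided whether perfect matching polytopes ($b\equiv1$) always have geometric rank at most one, nor whether the rank of perfect $b$-matching polytopes is bounded.

\begin{thebibliography}{9}
\bibitem{Ar} A. Arulselvan. On the geometric rank of matching polytope. \emph{Mathematical Programming}, 152:189--200, 2015.
\bibitem{AK} A. Arulselvan and D. Karch. A proof for Padberg's conjecture on rank of matching polytope. arXiv:1309.1347, 2013.
\bibitem{CP} W. Cook and W. R. Pulleyblank. Linear systems for constrained matching problems. \emph{Mathematics of Operations Research}, 12:97--120, 1987.
\bibitem{EJ} J. Edmonds and E. L. Johnson. Matching: a well-solved class of integer linear programs. In \emph{Combinatorial Structures and Their Applications}, pages 89--92. Gordon and Breach, New York, 1970.
\bibitem{LP} L. Lov\'asz and M. D. Plummer. \emph{Matching Theory}. Akad\'emiai Kiad\'o, Budapest, 1986.
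\bibitem{Pa} M. Padberg. The rank of (mixed-) integer polyhedra. \emph{Mathematical Programming}, 137:593--599, 2013.
\bibitem{Sc} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, Berlin, 2003.
\bibitem{Tr} L. E. Trotter, Jr. A class of facet producing graphs for vertex packing polyhedra. \emph{Discrete Mathematics}, 12:373--388, 1975.
\end{thebibliography}

\end{document}
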